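# MINIMAX CONVERGENCE RATES FOR STEADY-STATE DERIVATIVE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the derivative of a steady-state mean for a Markov chain whose independent inputs have a density that depends smoothly on the parameter. Let $\varphi(t)$ bound the bias left after a warm-up of length $t$. Suppose that common random numbers give a difference of step $\varepsilon$ a variance of order $\varepsilon^\kappa/t$. Under fourth-moment conditions, a coupling condition on the inputs, and a mild decay condition on $\varphi$, we reach a mean square error of order $\tau^{1-\kappa/2}/C$ with $C$ transitions, where $\tau$ is the first $t$ with $Ct^{\kappa/2}\varphi(t)^2\le1$. Already for normal inputs, no algorithm has a smaller worst-case order. The estimator corrects a finite difference by a difference of likelihood ratio estimators, and uses neither regeneration nor coalescence of paths.

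**Keywords:** Derivative estimation, steady state, common random numbers, minimax rates.

## 1. Introduction

L'Ecuyer [10] found the convergence rates of the standard steady-state derivative estimators that ignore regeneration, in terms of the budget $C$. His theorem 1 gives $C^{-1/4}$ and $C^{-1/3}$ for forward and central finite differences (FD), and $C^{-1/3}$ and $C^{-2/5}$ when they use common random numbers (FDC). His theorem 3 gives $C^{-1/3}$ for the likelihood ratio method with a control variate (CLR).

FDC for Markov chains was studied further by Dai [3]. Higher-order differences help when more derivatives are assumed [4], and minimax results exist for noisy black-box functions [9]. The long-run behavior of CLR is analyzed in [1,7,15], and truncated scores are used in [16]. When the bias is geometric, bounded CLR variance and runs of logarithmic length give the rate $C^{-1/2}(\log C)^{1/2}$. The canonical rate $C^{-1/2}$ is available with more structure: smooth sample paths [11], identifiable regeneration times [6], or a coupling under which two copies of the chain meet, as in the recent work of Wang and Rhee [14].

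This paper determines the best rate over all estimators, in terms of the warm-up bias $\varphi$ and the exponent $\kappa$ of the common random numbers. In [10], $\kappa=0$ for FD and $\kappa=1$ for FDC. Under the assumptions of section 2, the optimal worst-case rates for the root mean square error are as follows.

| Warm-up bias | $\kappa=0$ | $\kappa=1$ | $0\le\kappa\le2$ |
|---|---|---|---|
| $t^{-1}$ | $C^{-1/4}$ | $C^{-1/3}$ | $C^{-1/(4-\kappa)}$ |
| $t^{-3/2}$ | $C^{-1/3}$ | $C^{-2/5}$ | $C^{-2/(6-\kappa)}$ |
| $t^{-r}$, $r\ge1$ | $C^{-(2r-1)/(4r)}$ | $C^{-(2r-1)/(4r-1)}$ | $C^{-(2r-1)/(4r-\kappa)}$ |
| geometric | $C^{-1/2}(\log C)^{1/2}$ | $C^{-1/2}(\log C)^{1/4}$ | $C^{-1/2}(\log C)^{(2-\kappa)/4}$ |

The four rates of [10, theorem 1] appear in the first two rows, and every $r>3/2$ improves on them. In the last row, every $\kappa>0$ improves on logarithmic truncation. We assume smooth input densities, but nothing about the derivatives of the steady-state mean or about their bias.

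Section 3 gives the estimators and the lower bound, and section 4 treats a queueing example from [10]. The main new device is an unbiased combination of FDC and CLR. Hybrids of pathwise and likelihood ratio estimators appear in [17], and combining CLR with other methods was suggested in [1]. We also use the multilevel idea [5] and, for the lower bound, Bakhvalov's random integrands [2] with a standard two-point testing argument [13].

## 2. Model and assumptions

Let $X_0=s_0$ and $X_j=\Phi(X_{j-1},\zeta_j)$. The inputs $\zeta_j$ are i.i.d. with a positive density $f_\theta$ with respect to a fixed measure, for $|\theta-\theta_0|<2d$, where $0<d\le1$. They are generated as $\zeta_j=T(\theta,U_j)$ from an i.i.d. sequence $\omega=(U_1,U_2,\dots)$ whose law is free of $\theta$. Neither $\Phi$ nor the cost function $g$ depends explicitly on $\theta$.

Each run has length $2t$, and its first half is discarded:
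$$
\bar h_t(\theta,\omega)=\frac1t\sum_{j=t+1}^{2t}g(X_j),\qquad a_t(\theta)=E\bar h_t(\theta,\omega),\qquad e_t(\theta)=\bar h_t(\theta,\omega)-a_t(\theta).
$$
Write $\alpha(\theta)$ for the steady-state mean cost. We want to estimate $\alpha'(\theta_0)$. Put $H=(\theta_0-d,\theta_0+d)$ and $\delta_t=d/(3\sqrt t)$, and let
$$
\ell_j(\theta,v)=f_{\theta+v}(\zeta_j)/f_\theta(\zeta_j),\qquad \zeta_j=T(\theta,U_j).
$$
For functions of $(\theta,v)$, derivatives are always taken in $v$.

Fix $\kappa\in[0,2]$ and a positive nonincreasing function $\varphi$ such that, for some $K_\varphi$ and $r$,
$$
\varphi(u)\le K_\varphi(t/u)^r\varphi(t)\quad(u\ge t\ge1),\qquad r>\tfrac12,\quad r\ge\tfrac{2+\kappa}4. \tag{1}
$$
For every $\kappa$, this allows $\varphi(t)=t^{-r}$ with $r\ge1$ and $\varphi(t)=\rho^t$ with $0<\rho<1$. Each result below uses some of the following assumptions, which are to hold for all $t\ge1$, $\theta\in H$ and $|v|<d$.

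**A1 (bias).** $|a_t(\theta)-\alpha(\theta)|\le K\varphi(t)$.

**A2 (smooth inputs).** $f_\theta(z)$ is infinitely differentiable in $\theta$, and $\|\ell_1^{(k)}(\theta,v)\|_4\le K_k$ for each $k\ge0$.

**A3 (variances).** $\|e_t(\theta)\|_2\le Kt^{-1/2}$, and $\|e_t(\theta)-e_t(\theta_0)\|_2\le K(\theta-\theta_0)^{\kappa/2}t^{-1/2}$ for $\theta>\theta_0$.

**A4 (fourth moments).** $\|e_t(\theta)\|_4\le Kt^{-1/2}$, and $\|e_t(\theta)-e_t(\theta_0)\|_4\le Kt^{-1/2-\kappa/4}$ for $0\le\theta-\theta_0\le\delta_t$.

**A5 (coupled inputs).** For $k\ge1$ and $0\le\theta-\theta_0\le\varepsilon<d$, the difference $b=\ell_1^{(k)}(\theta,v)-\ell_1^{(k)}(\theta_0,v)$ satisfies $\|b\|_2+\varepsilon^{1/2}\|b\|_4\le K_k\varepsilon^{\kappa/2}$.

If $\alpha_t$ is the expected average cost over the first $t$ steps, then $a_t=2\alpha_{2t}-\alpha_t$. So the bias assumption of [10], taken uniformly in $\theta$, gives A1 with $\varphi(t)=1/t$. A3 with $\kappa=0$ or $1$ is the variance bound used there, and A4 is its fourth-moment version at steps of order $t^{-1/2}$. A5 follows from A2 when $\kappa=0$. It holds for every $\kappa$ if each $\ell_1^{(k)}$ is Lipschitz in $\theta$ in $L^4$, uniformly in $v$.

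We write $x\lesssim y$ when $x\le cy$ for a constant $c$ that depends only on $\varphi$, the constants above, and fixed parameters such as the order of a derivative. Define
$$
\tau=\tau(C)=\min\{t\in\mathbb N:\ Ct^{\kappa/2}\varphi(t)^2\le1\},\qquad R^*(C)=\frac{\tau^{1-\kappa/2}}{C}. \tag{2}
$$
The function $\tau(C)$ is nondecreasing and unbounded. By (1), $t^{\kappa/2}\varphi(t)^2\lesssim1/t$, so $\tau\lesssim C$. For geometric $\varphi$, $R^*(C)$ has order $(\log C)^{1-\kappa/2}/C$. For $\varphi(t)=t^{-r}$, it has order $C^{-\beta^*}$, where
$$
\beta^*=\frac{4r-2}{4r-\kappa}. \tag{3}
$$

Throughout, $C$ is large. Our estimators use at most a constant times $C$ transitions. Since $\tau$ is monotone, rescaling $C$ to meet the budget exactly changes only the constants.

## 3. Estimators and their optimal rates

### 3.1. FINITE DIFFERENCES

We first show that a small bias forces $\alpha$ to be differentiable. For now, the likelihood ratio $L_t(\theta,v)=\prod_{j=1}^{2t}\ell_j(\theta,v)$ serves only in the analysis.

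**LEMMA 1**

Under A2, for $k\ge0$, $\theta\in H$ and $|v|\le\delta_t$,
$$
\|L_t^{(k)}(\theta,v)\|_4\lesssim t^{k/2}. \tag{4}
$$
If A5 also holds and $0\le\theta-\theta_0\le\delta_t$, then
$$
\|L_t^{(k)}(\theta,v)-L_t^{(k)}(\theta_0,v)\|_4\lesssim t^{k/2-\kappa/4}. \tag{5}
$$

*Proof*

Rosenthal's inequality [8, theorem 2.12] states that martingale differences $D_j$ satisfy
$$
E\Big(\sum D_j\Big)^4\lesssim E\Big(\sum E[D_j^2\mid\mathcal F_{j-1}]\Big)^2+\sum ED_j^4 .
$$
If $B_j$ is a function of $U_1,\dots,U_{j-1}$ and $b_j=b(U_j)$ is centered, this gives
$$
\Big\|\sum B_jb_j\Big\|_4^2\lesssim\|b\|_2^2\sum\|B_j\|_4^2+\|b\|_4^2\Big(\sum\|B_j\|_4^4\Big)^{1/2}\lesssim\|b\|_4^2\sum\|B_j\|_4^2. \tag{6}
$$

Let $M_J=\prod_{j\le J}\ell_j$ for $J\le2t$. By Leibniz's rule,
$$
M_J^{(k)}=1_{\{k=0\}}+\sum_{j\le J}M_{j-1}^{(k)}(\ell_j-1)+\sum_{i=1}^k\binom ki\sum_{j\le J}M_{j-1}^{(k-i)}\ell_j^{(i)}. \tag{7}
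$$
We have $E\ell_j=1$, and so $E\ell_j^{(i)}=0$ for $i\ge1$. Here and below, differentiation under the expectation is justified by Fubini's theorem and the uniform moment bounds on the next derivatives. Also, $\|\ell_j-1\|_4\le K_1|v|\lesssim t^{-1/2}$.

We argue by induction on $k$, for all $J\le2t$ at once. With $x_J=\|M_J^{(k)}\|_4^2$, (6) and (7) give
$$
x_J\lesssim t^k+t^{-1}\sum_{j<J}x_j .
$$
The discrete Gronwall inequality yields $x_J\lesssim t^k$, which proves (4).

For (5), subtract (7) at $\theta_0$ from (7) at $\theta$, and let $y_J$ be the squared $L^4$ norm of the difference. Each sum splits into two, one containing the difference of the $M$ factors and the other the difference $b$ of the $\ell$ factors.

By A5 with $\varepsilon=\delta_t$, we have $\|b\|_2^2+t^{-1/2}\|b\|_4^2\lesssim t^{-\kappa/2}$ for the factors $\ell_j^{(i)}$. For the factor $\ell_j-1$, integrating the first derivative from $0$ to $v$ improves this bound to $t^{-1-\kappa/2}$. By the first inequality in (6), each sum containing $b$ therefore has squared norm $\lesssim t^{k-\kappa/2}$.

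The second inequality in (6) and induction on $k$ handle the other sums. We obtain $y_J\lesssim t^{k-\kappa/2}+t^{-1}\sum_{j<J}y_j$, and Gronwall's inequality proves (5). $\square$

Since $a_t(\theta+v)-a_t(\theta)=E[e_t(\theta)L_t(\theta,v)]$, A2 together with A3 or A4 gives
$$
|a_t^{(k)}(\theta)|\lesssim t^{(k-1)/2}\qquad(k\ge1,\ \theta\in H). \tag{8}
$$

For an integer $m\ge1$, let $S_\varepsilon F(\theta)=\varepsilon^{-1}\int_0^\varepsilon F(\theta+v)\,dv$ and $Q_\varepsilon=(I-S_\varepsilon)^m$. For smooth $F$, with suprema taken over $[\theta,\theta+m\varepsilon]$,
$$
|Q_\varepsilon F'(\theta)|\le\varepsilon^m\sup|F^{(m+1)}|,\qquad|F'(\theta)-Q_\varepsilon F'(\theta)|\le\frac{2^{m+1}}\varepsilon\sup|F|. \tag{9}
$$
The first bound is the mean value theorem, applied $m$ times. The second follows from $I-Q_\varepsilon=\sum_{k<m}(I-S_\varepsilon)^kS_\varepsilon$ and $S_\varepsilon F'=(F(\cdot+\varepsilon)-F)/\varepsilon$.

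The next lemma uses the dyadic argument of Bernstein's inverse approximation theorem. For differentiability criteria based on Lyapunov functions, see [12].

**LEMMA 2**

Assume A1, A2, and either A3 or A4. Then $\alpha$ is continuously differentiable near $\theta_0$, and for each $\eta>0$,
$$
|a_t'(\theta_0)-\alpha'(\theta_0)|\lesssim t^{1/2-r+\eta}.
$$

*Proof*

We may assume that $\eta<r-1/2$. Apply (9) to $F=a_{2t}-a_t$, with $m=\lceil r/\eta\rceil$ and $\varepsilon=\delta_tt^{-\eta}/m$. By (1), (8) and A1,
$$
|F'(\theta)|\lesssim t^{-\eta m}+t^{1/2+\eta-r}\lesssim t^{1/2+\eta-r}\qquad(|\theta-\theta_0|<d/2).
$$
These bounds are summable along $t,2t,4t,\dots$, so $a'_{2^it}$ converges uniformly on this interval. Since $a_{2^it}\to\alpha$, the limit is $\alpha'$. Summing the bounds gives the estimate. $\square$

Now consider the forward difference of order $m$,
$$
\psi^{\rm FD}=\frac1\varepsilon\sum_{k=1}^m\frac{(-1)^{k-1}}k\binom mk\big[\bar h_t(\theta_0+k\varepsilon,\omega)-\bar h_t(\theta_0,\omega)\big]. \tag{10}
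$$

**THEOREM 1**

Assume A1–A3 with $\varphi(t)=t^{-r}$ and $r$ as in (1). For $0<\eta<r-1/2$, take $m=\lceil r/\eta\rceil$, $t=\tau$ and $\varepsilon=\delta_\tau\tau^{-\eta}/m$. Then the mean of $\lceil C/\tau\rceil$ independent copies of (10) has mean square error $\lesssim C^{-\beta^*+2\eta}$.

*Proof*

Formula (10) differentiates polynomials of degree at most $m$ exactly. By Taylor's theorem and (8),
$$
|E\psi^{\rm FD}-a_\tau'(\theta_0)|\lesssim(\varepsilon\sqrt\tau)^m\lesssim\tau^{-r}.
$$
By lemma 2 and (2), the squared bias is $\lesssim\tau^{1-2r+2\eta}\le\tau^{2\eta}R^*(C)$. By A3, the variance of the mean is $\lesssim\varepsilon^{\kappa-2}/C\lesssim\tau^{2\eta}R^*(C)$. Finally, $\tau\lesssim C$. $\square$

Plain differences thus come arbitrarily close to the exponent (3) without evaluating any density. To remove the loss $\eta$ and to cover every $\varphi$, we bring likelihood ratios into the estimator.

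### 3.2. FINITE DIFFERENCES CORRECTED BY LIKELIHOOD RATIOS

A forward difference of step $\delta$ is unbiased for the average of $a_t'$ over $[\theta_0,\theta_0+\delta]$. Its bias is therefore an average of differences between two values of $a_t'$. Such a difference can be estimated by two CLR estimators, and common random numbers make those two estimators close.

Let $\tilde\omega$ be an independent copy of $\omega$, and let $V$ be uniform on $[0,1]$ and independent of both. With $L_t$ computed from $\omega$, set
$$
G_t(\theta,v)=\big[\bar h_t(\theta,\omega)-\bar h_t(\theta,\tilde\omega)\big]\big[L_t(\theta,v)-1\big].
$$
Then $EG_t(\theta,v)=a_t(\theta+v)-a_t(\theta)$, and $G_t'(\theta,0)$ is a CLR estimator at $\theta$. For $\delta=\delta_t$ and $0\le v\le\delta$, define
$$
\begin{aligned}
\Psi_t(v)={}&\frac{\bar h_t(\theta_0+\delta,\omega)-\bar h_t(\theta_0,\omega)}\delta+\frac{G_t(\theta_0+\delta,v)-G_t(\theta_0,v)}\delta\\
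&+G_t'(\theta_0,v)-G_t'(\theta_0+\delta V,v).
\end{aligned}\tag{11}
$$
Six runs determine the whole function $\Psi_t$. At $v=0$ the second fraction vanishes, which leaves an FDC estimator plus a difference of two CLR estimators.

**THEOREM 2**

Assume A2, A4 and A5. For $0\le v\le\delta_t$ and $k\ge1$,
$$
E\Psi_t(v)=a_t'(\theta_0+v),\qquad\operatorname{Var}\Psi_t(0)\lesssim t^{-\kappa/2},\qquad\|\Psi_t^{(k)}(v)\|_2\lesssim t^{k/2-\kappa/4}.
$$

*Proof*

The two fractions in (11) have total expectation
$$
\frac{a_t(\theta_0+\delta+v)-a_t(\theta_0+v)}\delta=Ea_t'(\theta_0+\delta V+v).
$$
This cancels the expectation of the last term. What remains is $EG_t'(\theta_0,v)=a_t'(\theta_0+v)$.

Let $\Delta(\theta)=\bar h_t(\theta,\omega)-\bar h_t(\theta,\tilde\omega)$, which is the difference of two copies of $e_t(\theta)$. Then
$$
G_t(\theta,v)-G_t(\theta_0,v)=[\Delta(\theta)-\Delta(\theta_0)][L_t(\theta,v)-1]+\Delta(\theta_0)[L_t(\theta,v)-L_t(\theta_0,v)].
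$$
For $0\le\theta-\theta_0\le\delta$ and $k\ge0$, Hölder's inequality, A4 and lemma 1 give
$$
\|G_t^{(k)}(\theta,v)-G_t^{(k)}(\theta_0,v)\|_2\lesssim t^{(k-1)/2-\kappa/4}. \tag{12}
$$
The first fraction in (11) does not depend on $v$, and by A4 its variance is $\lesssim t^{-\kappa/2}$. Both bounds now follow by applying (12) to the other terms, conditionally on $V$. $\square$

For $\kappa>0$, the variance of $\Psi_t(0)$ tends to zero as the run grows, whereas the CLR variance in [10] stays of order one. This already improves [10, theorem 3] when A2, A4 and A5 hold. Under the assumption $|\alpha_t'(\theta_0)-\alpha'(\theta_0)|=O(1/t)$ made there, averaging copies of $\Psi_t(0)$ gives a mean square error $O(t^{1-\kappa/2}/C+t^{-2})$. For $\kappa=1$ and $t=\lceil C^{2/5}\rceil$, the rate is $C^{-2/5}$ instead of $C^{-1/3}$.

### 3.3. A MULTILEVEL ESTIMATOR

A1 bounds $a_{2t}-a_t$, but not its derivative. By (9), the only part of the derivative that A1 does not control directly is $Q_\varepsilon(a_{2t}-a_t)'$. This part is cheap to estimate.

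Let $V_1,\dots,V_m$ be further independent uniforms on $[0,1]$. For $\varepsilon\le\delta_t/m$, and using one realization of $\Psi_t$, put
$$
\Gamma_{t,\varepsilon}=\sum_{J\subseteq\{1,\dots,m\}}(-1)^{|J|}\,\Psi_t\Big(\varepsilon\sum_{j\in J}V_j\Big).
$$
This equals $(-1)^m\int_0^{\varepsilon V_1}\!\cdots\int_0^{\varepsilon V_m}\Psi_t^{(m)}(s_1+\dots+s_m)\,ds$. Theorem 2, applied to the two expressions in turn, gives
$$
E\Gamma_{t,\varepsilon}=Q_\varepsilon a_t'(\theta_0),\qquad\|\Gamma_{t,\varepsilon}\|_2\lesssim(\varepsilon\sqrt t)^m\,t^{-\kappa/4}. \tag{13}
$$

Take $\lambda=(r-1/2)/2$, $m=\lceil2/\lambda\rceil$, $n=\lceil C/\tau\rceil$ and $i^*=\lfloor\log_4n\rfloor$, and set
$$
t_i=2^i\tau,\qquad\varepsilon_i=2^{-\lambda i}\delta_{t_i}/m,\qquad n_i=\lfloor4^{-i}n\rfloor .
$$
Let $Z_0=\Psi_\tau(0)$ and $Z_i=\Gamma_{t_i,\varepsilon_i}-\Gamma_{t_{i-1},\varepsilon_i}$ for $i\ge1$. With mutually independent copies $Z_{i,j}$ of the $Z_i$, the estimator is
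$$
Y=\sum_{i=0}^{i^*}\frac1{n_i}\sum_{j=1}^{n_i}Z_{i,j}. \tag{14}
$$

**THEOREM 3**

Assume (1), A1, A2, A4 and A5. Then (14) uses $\lesssim C$ transitions, and
$$
E[Y-\alpha'(\theta_0)]^2\lesssim R^*(C)=\tau(C)^{1-\kappa/2}/C .
$$

*Proof*

The cost is $\lesssim\sum_in_it_i\le2n\tau\lesssim C$.

Since $\lambda m\ge2$, (13) gives $\|Z_i\|_2\lesssim4^{-i}\tau^{-\kappa/4}$ for $i\ge1$. Also, $n_i\ge4^{-i}n/2$ for $i\le i^*$. Using theorem 2 for $Z_0$, we get
$$
\operatorname{Var}Y\lesssim\frac{\tau^{-\kappa/2}}n\sum_{i\ge0}4^{-i}\lesssim R^*(C).
$$

For the bias, let $F_i=a_{t_i}-a_{t_{i-1}}$. By lemma 2, $\alpha'(\theta_0)=EZ_0+\sum_{i\ge1}F_i'(\theta_0)$. By (13), $EZ_i=Q_{\varepsilon_i}F_i'(\theta_0)$. Hence (9), A1 and (1) give
$$
|F_i'(\theta_0)-EZ_i|\lesssim\frac{\varphi(t_{i-1})}{\varepsilon_i}\lesssim2^{(1/2+\lambda-r)i}\sqrt\tau\,\varphi(\tau)=2^{-\lambda i}\sqrt\tau\,\varphi(\tau).
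$$
Therefore
$$
|EY-\alpha'(\theta_0)|\le\sum_{i\ge1}|F_i'(\theta_0)-EZ_i|+\sum_{i>i^*}|EZ_i|\lesssim\sqrt\tau\,\varphi(\tau)+\frac{\tau^{-\kappa/4}}n .
$$
By (2), the square of each of the last two terms is at most $R^*(C)$. $\square$

### 3.4. A LOWER BOUND FOR ALL ESTIMATORS

An *algorithm* is any measurable procedure that knows $\Phi$, $s_0$, $T$ and $f_\theta$, and learns about $g$ by evaluating it at states of its choice. It may be adaptive and randomized, and it pays only for these evaluations. Thus it may restart, split or couple runs, change the input law, and use any regeneration times.

Take $\theta_0=0$ and *normal inputs* $\zeta_j=(\theta+\xi_j,u_j)$, where $\xi_j$ is standard normal and $u_j$ is an independent uniform on $[0,1]$. Then $\ell_j(\theta,v)=\exp(v\xi_j-v^2/2)$, so A2 and A5 hold. Let $\mathcal M$ be the class of systems $(\Phi,s_0,g)$ with these inputs that satisfy $|g|\le1$, A1, A3 and A4.

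**THEOREM 4**

Fix $K>0$, $\kappa\in[0,2]$ and $\varphi$ satisfying (1). There is a $c>0$ such that the following holds for all large $C$. If an algorithm makes at most $C$ evaluations in expectation on each system of $\mathcal M$, then its output $Y$ satisfies
$$
\sup_{\mathcal M}E[Y-\alpha'(0)]^2\ge cR^*(C).
$$

*Proof*

Let $l=\tau-1$. For large $C$ we have $l\ge\tau/2$, and (2) gives
$$
l^{-\kappa/4}C^{-1/2}<\varphi(l). \tag{15}
$$
The state $(x_1,\dots,x_l,u)$ holds the last $l$ values of $\theta+\xi_j$ and the current $u_j$, and it starts at zero. Let $\gamma=c_0l^{-\kappa/4}$, with $c_0\le1$ to be chosen. For measurable $\sigma:[0,1]\to\{-1,1\}$ with integral $\bar\sigma$, put
$$
g(x,u)=\gamma\,\sigma(u)\sin\frac{x_1+\dots+x_l}{\sqrt l}.
$$
With $j'=\min(j,l)$,
$$
Eg(X_j)=\gamma\bar\sigma\,e^{-j'/(2l)}\sin(j'\theta/\sqrt l),\qquad\text{so}\qquad\alpha'(0)=e^{-1/2}\gamma\bar\sigma\sqrt l. \tag{16}
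$$

We first show that, for small $c_0$, this system is in $\mathcal M$ whenever $|\bar\sigma|\le C^{-1/2}$. For $t\ge l$ we have $a_t=\alpha$. For $t<l$, (15) gives $|a_t-\alpha|\le2\gamma|\bar\sigma|\le2c_0\varphi(t)$. This proves A1.

Next, let $y_j$ be any function of the $\xi_i$ with $j-l<i\le j$, bounded by $B$. The centered sum of $\sigma(u_j)y_j$ over $t$ consecutive indices is
$$
\sum(\sigma(u_j)-\bar\sigma)y_j+\bar\sigma\sum(y_j-Ey_j).
$$
Given the $\xi_i$, the first sum has independent centered terms, so its $L^4$ norm is $\lesssim B\sqrt t$. The second sum splits modulo $l$ into $\min(l,t)$ sums of at most $\lceil t/l\rceil$ independent terms, so its norm is $\lesssim B\sqrt{lt}$. Since $|\bar\sigma|\sqrt l\le\sqrt{l/C}\lesssim1$, the whole expression has norm $\lesssim B\sqrt t$.

Taking $y_j$ to be the sine factor gives $\|e_t(\theta)\|_4\lesssim c_0t^{-1/2}$. Now take $y_j$ to be the difference between the sine factors at $\theta$ and at $0$. Then $B=\min(2,\sqrt l|\theta|)\le2(\sqrt l|\theta|)^{\kappa/2}$, and
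$$
\|e_t(\theta)-e_t(0)\|_4\lesssim c_0|\theta|^{\kappa/2}t^{-1/2}.
$$
So A3 and A4 hold for a small $c_0$ that does not depend on $C$.

We now choose $\sigma$ at random. Let $M=\lceil12C\rceil$ and $\mu=1/(4\sqrt M)$, and let $s=\pm1$ with equal probabilities. Given $s$, let $\sigma$ be constant on each of $N$ equal subintervals, with independent values of mean $s\mu$. Choose $N\ge M$ so large that the event $\mathcal E=\{|\bar\sigma-s\mu|\le\mu/2\}$ has probability at least $11/12$. On $\mathcal E$, the system is in $\mathcal M$.

Stop the algorithm, with output zero, if it asks for more than $M$ evaluations. Call the resulting output $Y^*$. Each evaluation reveals at most one value of $\sigma$, and given $s$ the values on successive new subintervals are i.i.d. So $Y^*$ is a function of the algorithm's own randomness and of $M$ independent signs of mean $s\mu$.

The relative entropy between the two laws of these signs is
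$$
M\mu\log\frac{1+\mu}{1-\mu}\le3M\mu^2=\frac3{16}.
$$
By Pinsker's inequality, their total variation distance is at most $\sqrt{3/32}<1/3$. Hence $P(sY^*\le0)\ge1/3$.

By Markov's inequality, the probability that $\mathcal E$ holds and the algorithm is stopped is at most $1/12$. It follows that $P(\mathcal E,\ sY\le0)\ge1/6$. On this event, (16) gives $|Y-\alpha'(0)|\ge e^{-1/2}\gamma\mu\sqrt l/2$. Some system in $\mathcal M$ therefore has mean square error at least $\gamma^2\mu^2l/(24e)\ge cR^*(C)$. $\square$

Theorems 3 and 4 show that $R^*(C)$ is the exact minimax order on $\mathcal M$, and hence the best bound that A1–A5 can give.

The same systems settle the optimality of the central rates in [10]. For $\varphi(t)=t^{-3/2}$, (15) gives $\gamma|\bar\sigma|\le l^{-3/2}$. By (16), $|\alpha'''|\le1$, and both $|\alpha_t-\alpha|$ and $|\alpha_t'-\alpha'|$ are at most $2/t$. The moment bounds above also hold without a warm-up. Thus, given only the upper bounds on bias, variance and third derivative used in [10], no algorithm can uniformly beat $C^{-1/3}$ for $\kappa=0$ or $C^{-2/5}$ for $\kappa=1$.

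## 4. An example involving a simple queue

We return to the example of [10, section 4.2], where perturbation analysis does not apply directly. An $M/M/1$ queue starts empty. Its interarrival times $A_j$ and its service times $\theta E_j$ are built from independent unit exponentials $A_j$ and $E_j$, and $0<\theta_0<1$. Let $W_j(\theta)$ be the waiting time and $X_j(\theta)=W_j(\theta)+\theta E_j$ the sojourn time. The cost is $g(x)=1_{\{x>w\}}$ for a fixed $w>0$.

Choose $d\le\theta_0/20$ with $\theta_+=\theta_0+d<1$. We check the assumptions of theorem 3 for $\kappa=1$ and geometric $\varphi$. Constants may now depend on the queue.

Here $\ell_j(\theta,v)=\frac\theta{\theta+v}\exp\frac{vE_j}{\theta+v}$. All its partial derivatives are bounded in $L^4$, which gives A2 and A5.

The waiting time $W_j(\theta)$ has the law of the maximum, over $0\le k<j$, of the walk $\sum_{i\le k}(\theta E_i-A_i)$. The steady-state waiting time is the maximum over all $k$. The two differ only if the walk is positive at some $k\ge j$. Chernoff's bound at $\theta_+$ then gives A1 with $\varphi(t)=\rho^t$, for some $\rho<1$.

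For A4, note that the busy cycles at $\theta_+$ are regeneration cycles for all $\theta\le\theta_+$ jointly. The number $N$ of customers in a cycle has a geometrically bounded tail. Let $\varepsilon=\theta-\theta_0\ge0$, and put
$$
q_j=g(X_j(\theta))-g(X_j(\theta_0))\in\{0,1\},\qquad D=\sum_{j\le N}q_j,\qquad B_j=\sum_{i<j}E_i .
$$
We have $W_j(\theta)-W_j(\theta_0)\le\varepsilon B_j$. So $q_j=1$ implies $E_j\le w/\theta_0$ and
$$
0\le w-W_j(\theta_0)-\theta_0E_j\le\varepsilon(B_j+w/\theta_0).
$$
Given the history up to the $j$th arrival, this has probability $\lesssim\varepsilon(1+B_j)$. Given $E_j$ as well, Chernoff's bound shows that the rest of the cycle has third moment $\lesssim(1+B_j+E_j)^3$. Therefore
$$
E[N^3D]\lesssim\varepsilon\sum_jE\big[1_{\{j\le N\}}(j+B_j)^4\big]\lesssim\varepsilon .
$$

Since $D\le N$, we get $\bar q=ED/EN\lesssim\varepsilon$, and the centered variable $D-\bar qN$ has second and fourth moments $\lesssim\varepsilon$. The sum $\sum_{j\le s}(q_j-\bar q)$ is a partial sum of at most $s$ i.i.d. copies of this variable, plus a remainder bounded by the longest of the first $s$ cycles. By Doob's and Rosenthal's inequalities, its $L^4$ norm is $\lesssim(s\varepsilon)^{1/2}+s^{1/4}$.

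Taking $s=t$ and $s=2t$, with $\varepsilon\le\delta_t$, gives $\|e_t(\theta)-e_t(\theta_0)\|_4\lesssim t^{-3/4}$. The same argument, with $g(X_j(\theta))$ in place of $q_j$ and $1$ in place of $\varepsilon$, gives $\|e_t(\theta)\|_4\lesssim t^{-1/2}$.

Theorem 3 therefore yields the rate $C^{-1/2}(\log C)^{1/4}$, compared with $C^{-2/5}$ for central FDC in [10]. Methods that exploit the cycles of this queue reach the canonical rate. Here the cycles enter only the verification, and the estimator never uses them.

## 5. Conclusion

Under (1) and A1–A5, the best worst-case mean square error for a steady-state derivative has order $\tau(C)^{1-\kappa/2}/C$. Plain differences of high order approach its exponent when the bias is polynomial. Differences corrected by likelihood ratios attain it for every admissible $\varphi$. Over these classes, the canonical rate is attainable if and only if $\kappa=2$.

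The estimators need valid choices of $\varphi$ and $\kappa$ in advance. The lower bound concerns the worst case, and its hardest system changes with $C$, so it leaves room for faster rates on a particular system whose structure is known.
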